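# Fractional Global Routing: A Short Proof from the Steepest Phase

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of Albrecht's approximation theorem for the linear programming relaxation of global routing. The algorithm, its parameters, and its primal, dual, and running time guarantees are unchanged. So are the assumptions: the optimum relative congestion is positive and at most one, and no wire is wider than the capacity of an edge it may use. Earlier proofs estimate the growth of an exponential potential over the whole run. We examine only the phase in which the potential grows by the largest factor. At the end of this phase, the numbers stored by the algorithm form, after scaling, a nearly optimal dual solution. One chain of four inequalities gives both the primal and the dual guarantee.**

***Index Terms*—Global routing, linear programming duality, multicommodity flow.**

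## I. Introduction

Global routing selects a Steiner tree for every net of a chip so that the edges of a coarse grid are not overloaded. Following Raghavan and Thompson [2], one can solve a linear programming relaxation and round its solution. This note concerns the relaxation.

Shahrokhi and Matula [3] introduced exponential edge lengths for the related concurrent flow problem. Young [4] and Garg and Könemann [5] use such lengths to build a solution incrementally, and Fleischer [6] saves shortest path computations by keeping old lower bounds on path lengths. Albrecht [1] adapted these methods to global routing. His main result [1, Theorem 2] is that the algorithm approximates both the relaxation and its dual, even though it reuses each Steiner tree until its length has grown by a prescribed factor.

Vygen [7] extended the approach to coupling, delay, and power constraints. Müller, Radke, and Vygen [8] gave a simple algorithm and analysis for the more general min–max resource sharing problem, and Blankenburg [9] refined them. These analyses bound a potential by a recurrence, solve the recurrence, and compare the result with the congestion. The same pattern is standard for multiplicative weights [10] and appears in Kolmogorov's recent extension to mixed constraints [11].

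We prove Albrecht's theorem, under its original assumptions, from two observations. First, the old tree lengths kept for the reuse test always satisfy the dual constraints, so the growth of the potential in any one phase comes with a dual solution. Second, some phase has at least the average growth factor, and the average is bounded below in terms of the final congestion. The number of phases cancels in this comparison, so no lower bound on it is needed.

Several ingredients are not new. The potential, the estimate for a single update, and the check of the constants are as in [1], which credits the update estimate to Fleischer. Young [4, Sec. 6] already relates the growth of the potential in an iteration to the dual value of that iteration. Selecting a step by comparison with a geometric mean is familiar from ball-growing arguments. The contribution here is the shorter route from these ingredients to the theorem.

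Section II states the two linear programs. Section III gives the algorithm and the complete proof, and Section IV compares the proof with earlier ones.

## II. Problem Formulation

Let $G=(V,E)$ be a graph with $m$ edges and capacities $c(e)>0$. Each net $i=1,\ldots,k$ has a nonempty set $\mathcal T_i$ of admissible Steiner trees and a width $w_{i,e}\ge0$ on each edge. As in [1], we assume

$$w_{i,e}\le c(e)\qquad\text{whenever } e\in T\in\mathcal T_i. \tag{1}$$

A *fractional routing* is a vector $x\ge0$ with $\sum_{T\in\mathcal T_i}x_{i,T}=1$ for every $i$. The *relative congestion* of an edge $e$ is

$$\frac1{c(e)}\sum_{i,T:\,e\in T\in\mathcal T_i}w_{i,e}\,x_{i,T}.$$

The *fractional global routing problem* is to minimize the maximum relative congestion. Its optimum is denoted by $\lambda^*$. We assume $\lambda^*>0$, since the bound on the number of phases divides by it.

For edge variables $y\ge0$, define the *length* of a tree and the *potential* by

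$$\ell_i(T):=\sum_{e\in T}w_{i,e}y_e,\qquad \Phi:=\sum_{e\in E}c(e)y_e.$$

The dual linear program maximizes $\sum_i z_i$ subject to $y\ge0$, $\Phi=1$, and

$$z_i\le\ell_i(T)\qquad\text{for all } i \text{ and all } T\in\mathcal T_i. \tag{2}$$

We need only weak duality.

*Theorem 1:* If $y\ge0$ and $z$ satisfy (2) and $\Phi>0$, then $(y,z)/\Phi$ is a feasible dual solution, and its value is at most $\lambda^*$.

*Proof:* Feasibility follows because (2) is homogeneous. For an optimum fractional routing $x$,

$$\sum_i z_i\le\sum_{i,T}x_{i,T}\,\ell_i(T)=\sum_e y_e\sum_{i,T:\,e\in T}w_{i,e}x_{i,T}\le\lambda^*\Phi. \qquad\blacksquare$$

## III. Approximating the Fractional Global Routing Problem

Fig. 1 restates the algorithm of [1]. Lengths and the potential always refer to the current $y$. A *phase* is one pass through the while loop.

```
(1) Set y_e := 1/c(e) for all e, x := 0, and T_i := ∅ for all i.
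(2) While Φ < M:
(3)     For i := 1 to k:
(4)         If T_i = ∅ or ℓ_i(T_i) > (1+γε) z_i:
(5)             Let T_i be a shortest admissible tree; z_i := ℓ_i(T_i).
(6)         Increase x_{i,T_i} by 1.
(7)         Multiply y_e by exp(ε w_{i,e}/c(e)) for all e ∈ T_i.
(8) Return x divided by the number of phases.
```

Fig. 1. Albrecht's algorithm.

Given $\epsilon_0>0$ and $\gamma\ge0$, the parameters of [1] are

$$\epsilon:=\min\left\{\frac1\gamma,\ \frac{\sqrt{1+\epsilon_0}-1}{\gamma},\ \frac{1-(1+\epsilon_0)^{-1/6}}4\right\},$$

$$\epsilon':=\epsilon(1+\epsilon)(1+\gamma\epsilon),\qquad M:=\left(\frac m{1-\epsilon'}\right)^{1/\epsilon'}.$$

For $\gamma=0$, the first two terms of the minimum are omitted. Since $\gamma\epsilon\le1$ and $\epsilon<1/4$, we have $\epsilon\le\epsilon'\le5\epsilon/2<5/8$. Thus $1+\epsilon$ and $1/(1-\epsilon')$ are both at most $1/(1-4\epsilon)$, and

$$\frac{\epsilon'}{\epsilon(1-\epsilon')^2}\le(1+\gamma\epsilon)\cdot\frac1{(1-4\epsilon)^3}\le\sqrt{1+\epsilon_0}\cdot\sqrt{1+\epsilon_0}=1+\epsilon_0. \tag{3}$$

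Let $\Phi_q$ be the potential after $q$ phases, so $\Phi_0=m<M$. Call a phase $p$ *steepest* if it maximizes $\Phi_p/\Phi_{p-1}$ among all phases of the run.

*Theorem 2 (Albrecht [1]):* Assume (1) and $0<\lambda^*\le1$. With the parameters above, the algorithm stops after

$$t\le\left\lceil\frac{\ln M}{\epsilon\lambda^*}\right\rceil$$

phases. For fixed $\gamma$, this is $O\bigl(\ln m/(\epsilon_0^2\lambda^*)\bigr)$, read as usual for $\epsilon_0\le1$ and $m\ge2$.

Let $\lambda$ be the maximum relative congestion of the output. At the end of a steepest phase, $(y,z)/\Phi$ is a feasible dual solution, and its value $\beta$ satisfies

$$\beta\le\lambda^*\le\lambda\le(1+\epsilon_0)\beta.$$

Hence both the primal and the dual solution are within a factor $1+\epsilon_0$ of the optimum.

*Proof:* After $q\ge1$ phases, $x/q$ is a fractional routing. Let $\lambda_q\ge\lambda^*$ be its maximum relative congestion. By lines 1, 6, and 7, a most congested edge has $c(e)y_e=\exp(\epsilon q\lambda_q)$, so

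$$\Phi_q\ge\exp(\epsilon q\lambda_q). \tag{4}$$

Thus $\Phi_q\ge M$ once $q\ge\ln M/(\epsilon\lambda^*)$, which bounds $t$. The asymptotic form follows from $\ln M\le\ln(3m)/\epsilon$ and $\epsilon=\Theta(\epsilon_0)$.

Now fix a steepest phase $p$. The constraints (2) for net $i$ hold whenever line 5 sets $z_i$, and they persist because lengths never decrease. By Theorem 1, the values at the end of phase $p$ give a feasible dual solution of value $\beta=\sum_i z_i/\Phi_p\le\lambda^*\le1$.

For $0\le s\le1$ we have $\exp(\epsilon s)-1\le\epsilon(1+\epsilon)s$. By (1), line 7 therefore increases $\Phi$ by at most $\epsilon(1+\epsilon)\ell_i(T_i)$, with the length taken before the update. By lines 4 and 5, this is at most $\epsilon'z_i$, and $z_i$ does not change again in the phase. Summing over the nets gives $\Phi_p-\Phi_{p-1}\le\epsilon'\beta\,\Phi_p$. This is the first inequality in

$$\boxed{\,1-\epsilon'\beta\ \le\ \frac{\Phi_{p-1}}{\Phi_p}\ \le\ \left(\frac{\Phi_0}{\Phi_t}\right)^{1/t}\le\ \Phi_t^{-(1-\epsilon')/t}\ \le\ \exp\bigl(-(1-\epsilon')\epsilon\lambda\bigr).} \tag{5}$$

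The second holds because the smallest of the $t$ ratios $\Phi_{q-1}/\Phi_q$ is at most their geometric mean. The third follows from the stopping rule, as $\Phi_0=m\le M^{\epsilon'}\le\Phi_t^{\epsilon'}$. The fourth is (4) with $q=t$.

Put $a:=(1-\epsilon')\epsilon\lambda$. Since $\exp(-a)\le1/(1+a)$, (5) gives $a(1-\epsilon'\beta)\le\epsilon'\beta$. Using $\beta\le1$ and then (3), we obtain

$$\lambda\le\frac{\epsilon'}{\epsilon(1-\epsilon')^2}\,\beta\le(1+\epsilon_0)\beta. \qquad\blacksquare$$

In [1], the dual solution provided by $y$ uses $\min_{T\in\mathcal T_i}\ell_i(T)$ in place of $z_i$. By (2), its value is at least $\beta$, so the guarantee holds in that form too.

## IV. Comparison with Earlier Proofs

The proof in [1] compares each tree with a shortest tree at the end of its phase. It solves the resulting recurrence in terms of the best dual value $\bar\beta$ and estimates the solution by an exponential. Inverting this estimate bounds $\bar\beta$ from below in terms of $t$ and $M$. A separate computation bounds the congestion after $t-1$ phases, and the quotient of the two bounds is then evaluated at the chosen $M$.

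The simplest earlier argument known to us is the resource sharing analysis of [8], also used in [9]. It treats a more general problem and prescribes the number of phases. Specialized to the present setting, it keeps the comparison with shortest trees, the recurrence, and the exponential estimate, and it leads to a bound of the form

$$\lambda\le\frac{\ln m}{\epsilon t}+\frac{\epsilon'}{\epsilon(1-\epsilon')}\,\bar\beta.$$

To reach Theorem 2 from there, one must still show that the stopping rule makes the additive term small relative to $\bar\beta$.

Section III is also a potential argument, but it removes or shortens three of these steps.

1. *The comparison with shortest trees at the end of a phase is dropped.* The numbers $z_i$ that bound the increase of the potential are themselves the dual solution.
2. *The recurrence is replaced by a comparison of a minimum with a geometric mean.* The update estimate is applied in one phase, and only one dual solution occurs.
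3. *No additive term or lower bound on $t$ arises.* The stopping rule enters the approximation ratio only through $\Phi_0\le\Phi_t^{\epsilon'}$, and $t$ cancels within (5).

The shorter proof also gives slightly more than the one in [1]. It applies to the routing returned after all $t$ phases. Its dual solution is found by comparing successive values of the stopping test, whereas evaluating the lower bound of [1] takes one further Steiner tree computation per net. Finally, the ratio used $\lambda^*\le1$ only through $\beta\le1$. Without that hypothesis, the steepest phase therefore certifies either that $\lambda\le(1+\epsilon_0)\lambda^*$ or, if $\beta>1$, that no fractional routing respects the capacities.

## V. Conclusion

Under its original assumptions and parameters, Albrecht's theorem follows from one quantity, the largest factor by which the potential grows in a phase. The final congestion bounds this factor from below, and the stored dual solution bounds it from above. The argument requires that lengths never decrease, so it does not cover the Newton variant of [1, Sec. V].
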